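# Almost Horizon-Free Policy Learning by Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

How much reward must be given up to learn a personalized policy without covariates? For the matrix completion bandit with $d\times d$ low-rank arms and horizon $T$, Duan, Li and Xia obtained regret $\tilde O(d^{1/3}T^{2/3})$, and no policy beats $\sqrt{dT}$ in the worst case. We show that, in the matrix completion regime $d\le T\le d^2$, polynomial growth in $T$ is confined to exceptional values of the arm costs. For **every** collection of incoherent, well-conditioned matrices, a polynomial-time policy has regret at most $d^{o(1)}\min\{d/\tau,\sqrt{dT}\}$ on average over any cube of costs of side $\tau$. This is optimal up to the factor $d^{o(1)}$. In particular, the regret is $d^{1+o(1)}$ for all but a vanishing fraction of costs, with no gap, margin or diversity assumption. The learned policy attains the accuracy of an experiment that ignores regret, up to the same factor. We also prove that some restriction on the horizon is necessary.

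## 1 Introduction

Personalized decisions are usually based on covariates. Duan, Li and Xia (2024) proposed a model for settings where none are recorded. In their *matrix completion bandit* (MCB), a request is a random entry of a grid, and each arm has an unknown low-rank matrix of mean rewards. Their $\varepsilon$-greedy policy explores for about $T^{1-\gamma}$ rounds. It estimates every entry to within $\tilde O(\sqrt{d/T^{1-\gamma}})$, where $d$ is the larger side of the grid. The best accuracy therefore comes with linear regret, and the best regret bound is $\tilde O(d^{1/3}T^{2/3})$.

We ask whether this conflict, or any polynomial dependence on $T$, is typical of the model. To make "typical" precise we leave the matrices arbitrary and vary only a cost $s_a$ attached to each arm $a$. Such costs arise naturally in both applications of Duan, Li and Xia.

*Parking pricing.* The city may prefer the high price only if it improves occupancy by a stated amount.

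*Supermarket discount.* Running a promotion has a fixed expense.

The starting point is a monotonicity property. Playing an arm where it is optimal gives information for free, and the set of requests where arm $a$ is optimal shrinks as $s_a$ grows. Fix a row and consider the regularized Gram matrix of the column factors over its free entries. This matrix is monotone in $s_a$, and its log-determinant has range $O(\log d)$. It can therefore change by a factor of two only $O(\log d)$ times. For most costs, the free entries of the row already cover the directions needed to settle its near-ties.

Turning this into a policy meets three obstacles. The factors are unobserved, so we cannot see which rows are covered. The free entries form an irregular pattern that may miss whole rows and blocks. Finally, the model is bilinear: a row error and a column error can each be invisible on the free entries while their product reverses a decision.

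### 1.1 Main contributions

*Almost horizon-free regret.* Theorem 1 bounds the regret, averaged over any cube of costs of side $\tau$, by $d^{o(1)}\min\{d/\tau,\sqrt{dT}\}$. The policy needs neither $\tau$ nor an initial estimate. At $T=d^2$ and constant $\tau$, the bound is $d^{1+o(1)}$. The corresponding $\varepsilon$-greedy bound is $d^{5/3}$, and the minimax rate is $d^{3/2}$. Corollary 2 gives the same result without costs, when the unknown mean level of each arm is perturbed.

*No tradeoff between policy learning and regret.* Theorem 2 gives a matching lower bound, both for the regret and for the error of the final policy. The second bound holds even for experiments that ignore regret, so one policy is nearly optimal for both objectives.

*A limit imposed by bilinearity.* Theorem 3 shows that the cost-averaged regret is $\Omega(T^{1/3})$ on some instances when $d^3\le T\le d^6$. Hence no bound of the form $d\,T^{o(1)}$ holds at all horizons.

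### 1.2 Related works

*Worst-case regret.* The reductions of Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) give regret $\tilde O(\sqrt{dT})$ for MCB if rank-constrained regression is available as an oracle. Jun et al. (2019) and Jedra et al. (2024) obtain $\sqrt T$ regret in other low-rank bandits by linearizing around estimated subspaces. Step 3(d) of our algorithm uses such a linearization.

*Logarithmic regret and smoothed analysis.* With observed covariates, logarithmic regret is known under margin and diversity conditions (Goldenshluger and Zeevi, 2013; Bastani et al., 2021; Duan, Ma, Jiang and Xia, 2024) and for regular context densities (Kim and Oh, 2024). Kannan et al. (2018) create diversity by perturbing every context in every round. We perturb one number per arm, once. This creates no diversity, since an arm may remain dominated on entire rows.

*Regret and inference.* Simchi-Levi and Wang (2023) and Ma, Cai and Wei (2026) characterize the regret needed to estimate *how much* worse an inferior arm is. That tradeoff remains. Our result concerns *which* arm is best.

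*Matrix completion and other tools.* Fast rates under non-uniform sampling usually require a lower bound on all sampling probabilities (Klopp, 2014). Lemma 4 avoids this by using a few extra observations. It builds on weighted trace norms (Foygel et al., 2011) and known-design least squares (Koltchinskii et al., 2011). Lemma 2 adapts the precision sampling of Andoni et al. (2011). Elimination by levels goes back to Auer (2002). Our log-determinant bounds are forms of the elliptical potential (Abbasi-Yadkori et al., 2011) and of online leverage scores (Cohen et al., 2016), applied along the cost instead of along time.

## 2 Matrix Completion Bandits with Arm Costs

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|f\|_A^2=f^\top Af$.

There are $K\ge2$ arms with unknown matrices $M_a\in\mathbb R^{d_1\times d_2}$, where $d:=d_1\ge d_2$. The costs $s\in[0,1)^K$ are known. At time $t$, a request $x_t$ is drawn independently and uniformly from $[d_1]\times[d_2]$. The decision maker chooses $a_t$, pays $s_{a_t}$, and observes $M_{a_t}(x_t)+\xi_{t,a_t}$. For each arm the noise is i.i.d., centered, $\sigma$-sub-Gaussian and independent of everything else. After $T$ rounds the decision maker outputs a policy $\hat a$. Define
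$$
g_a(x)=\max_b\{M_b(x)-s_b\}-\{M_a(x)-s_a\},\qquad R_T(s)=\mathbb E\sum_{t\le T}g_{a_t}(x_t),\qquad \mathrm{Err}_T(s)=\mathbb E\,g_{\hat a(x)}(x),
$$
where $x$ in the last expression is a fresh request. The model of Duan, Li and Xia is the case $s=0$.

**Assumption 1.** *For each arm, $\|M_a\|_{\max}\le1$. There is a matrix $M_a^\circ$ of known rank $r_a\in[r]$ with $\|M_a-M_a^\circ\|_{\max}\le d^{-1/2}$, whose smallest nonzero singular value is at least $c_0\sqrt{d_1d_2}$.*

When $M_a=M_a^\circ$, this amounts to bounded incoherence and bounded condition number, with entries of constant order. Nothing is assumed about how the arms compare.

Throughout, $K,r,c_0,\sigma$ are fixed and known, constants $c,C$ depend only on them, and $d$ is large. Put
$$
L=\log d,\qquad G=\big\lceil e^{\sqrt{L\log L}}\big\rceil=d^{o(1)},\qquad \Delta_k=G^{-k}.
$$
We write $A\lesssim B$ for $A\le L^CB$.

We may split each column into $\lfloor d_1/d_2\rfloor$ copies and assign each request to a random copy. This preserves Assumption 1, so in the upper bounds we assume $d/2\le d_1,d_2\le d$. A *line* is a row or a column. If an entry $x$ lies on a line $\ell$, then $\ell'$ denotes the other line through $x$.

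## 3 Policy Learning and Regret Performance

### 3.1 Sampling and estimation routines

Data are collected in *passes*. A pass of intensity $\pi\le1/2$ lasts a Poisson number of rounds with mean $d_1d_2\log\frac1{1-\pi}$. Each entry is then requested at least once with probability $\pi$, independently of the others.

Before the pass we fix an arm $a$, probabilities $p_x\le\pi$, and a default policy $a_0$. At the first request of $x$, with probability $p_x/\pi$ we play $a$ and *record* the reward. In all other rounds we follow $a_0$ and discard the reward. Let $Y_x$ be the recorded reward divided by $p_x$, or zero if none was recorded. For $p_x>0$, these variables are independent, with $\mathbb EY_x=M_a(x)$ and $\mathbb EY_x^2\le C/p_x$. The expected regret of the pass is at most
$$
\sum_xp_x\,g_a(x)+2\pi\sum_xg_{a_0(x)}(x).\tag{1}
$$

We also use standard *boosting* (Hsu and Sabato, 2016). Suppose an estimate is within $\epsilon$ of its target, in a known norm, with probability at least $3/4$. Among $CL$ independent copies, the one with the smallest median distance to the others is within $3\epsilon$ with probability at least $1-d^{-20}$.

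Fix an arm and drop its index. Each routine below runs in polynomial time and uses $\lesssim1$ passes. Given its input, it succeeds with probability at least $1-d^{-12}$. The constructions are in Appendix C. Write $n=\pi d$.

**Lemma 1 (Probes).** *An initialization of expected length $\lesssim d$ determines unknown vectors $u_i,v_j$ with*
$$
\|u_i\|,\|v_j\|\le C_0,\qquad |M(i,j)-u_i^\top v_j|\le C_0d^{-1/2}.\tag{2}
$$
*Write $f_\ell$ for the vector of line $\ell$. In any later pass, any set of rows, or any set of columns, can be probed with sizes $b_\ell\in[1,n]$. The probe of $\ell$ records at most $b_\ell$ rewards in expectation. The probes return independent vectors $\tilde f_\ell$ with $\mathbb E\tilde f_\ell=f_\ell$ and $\mathbb E\|\tilde f_\ell-f_\ell\|^2\le C/b_\ell$.*

For a set $S$ of entries, define
$$
\Lambda_\ell(S)=I+\pi\sum_{x\in S\cap\ell}f_{\ell'}f_{\ell'}^\top .
$$
These Gram matrices are much cheaper to learn than the factors themselves.

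**Lemma 2 (Gram matrices and rounding).** *Given $S$ and $z:S\to[-1,1]$, probes of expected total size $\lesssim d$ yield, for all lines, matrices $\hat\Lambda_\ell(S)$ and vectors $\hat f_\ell$ with $\|\hat f_\ell\|\le C_0$ such that, with $\gamma=CL^2$,*
$$
\Lambda_\ell(S)\preceq\hat\Lambda_\ell(S)\preceq\gamma\Lambda_\ell(S),\qquad
\|\hat f_\ell-f_\ell\|^2_{\Lambda_\ell(S)}\le C\gamma\Big(1+\pi\sum_{x\in S\cap\ell}(z_x-M(x))^2\Big).
$$

**Lemma 3 (Regression along a line).** *Let $R$ be a subset of a line, with known features $w_x\in\mathbb R^r$ and unknown targets $m_x$. Suppose that, for any $R'\subset R$ and any rate $p\le\pi$, we can draw fresh independent observations on $R'$ with means $m_x$ and second moments at most $C/p$. Given a tolerance $\epsilon\ge0$, one can compute $\hat m$ such that, whenever $m_x=\theta^\top w_x+e_x+e'_x$ with $|e_x'|\le\epsilon$,*
$$
\pi\sum_{x\in R}\big(|\hat m_x-m_x|-C_1\epsilon\big)_+^2\le CL\Big(1+\pi\sum_{x\in R}e_x^2\Big).
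$$
*The routine makes $O(L^2)$ draws, and the sum of $p|R'|$ over them is at most $CL^2/\epsilon^2$.*

Regressions along all rows, or along all columns, share their passes.

**Lemma 4 (Completion on an arbitrary pattern).** *Let $\mathcal V$ be a set of lines, and let $S$ be any set of entries whose two lines both belong to $\mathcal V$. Using rewards recorded on $S$ and probes of expected total size $\lesssim d$, one can compute $z:S\to[-1,1]$ with*
$$
\pi\sum_{x\in S}(z_x-M(x))^2\le C|\mathcal V|.
$$

### 3.2 Elimination algorithm with frozen lines

Let $s^{(k)}$ be $s$ truncated to $k$ digits in base $G$, so that $0\le s_a-s_a^{(k)}<\Delta_k$. The algorithm keeps a set $\mathcal A_k(x)$ of candidate arms for each entry. For arm $a$, put
$$
E_k=\{x:a\in\mathcal A_k(x)\},\qquad F_k=\{x:\mathcal A_k(x)=\{a\}\},\qquad W_k=E_k\setminus F_k .
$$
The arm is sampled freely on $F_k$ and sparingly on the undecided set $W_k$. For each arm, every line is either *live* or *frozen*. A frozen line keeps its estimate $\hat f_\ell$ until the epoch ends.

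---

**Algorithm 1** (one epoch, with parameter $n\ge G^3$ and intensity $\pi=n/d$)

Let $H$ be the least integer with $G^{2H}\ge n$. Set $\mathcal A_0(x)=[K]$ and make all lines live. For $k=0,\dots,H-1$, run Steps 1–3 for each arm, and then Step 4.

1. **Estimate.** Compute predictions $z$ on $F_k$ as follows. On entries with two live lines, use Lemma 4. On entries with exactly one live line $\ell$, regress along $\ell$ with observations $Y_x$, features $\hat f_{\ell'}$ and tolerance $0$. Elsewhere set $z=0$. Clip $z$ to $[-1,1]$, and apply Lemma 2 to $(F_k,z)$ to obtain $\hat f_\ell$ for each live line.

2. **Freeze.** Freeze each live line with $\hat\Lambda_\ell(E_k)\preceq2\gamma\hat\Lambda_\ell(F_k)$.

3. **Predict.** Put $\epsilon=\Delta_{k+1}/(2C_1+1)$. Below, tildes denote fresh probes of size one. Define $\hat M_a(x)$ for $x=(i,j)\in W_k$ according to the status of its two lines.

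   (a) *Both were frozen at earlier levels.* Keep the previous value.

   (b) *Both are frozen, and one of them, $\ell$, was frozen at this level* (take the row if both were). Regress along $\ell$ with observations $\hat f_\ell^\top\tilde f_{\ell'}$, features $\hat f_{\ell'}$ and tolerance $0$.

   (c) *Exactly one line $\ell$ is live.* Regress along $\ell$ with observations $Y_x$, features $\hat f_{\ell'}$ and tolerance $\epsilon$.

   (d) *Both are live.* Use boosted probes of size $C/\epsilon$ to obtain $\bar u_i,\bar v_j$ within $\sqrt\epsilon$ of $u_i,v_j$ for all live lines. Add the outputs of two regressions with tolerance $\epsilon$. The first runs along the row, with observations $Y_x-\bar u_i^\top\tilde v_j$ and features $\bar v_j$. The second runs along the column, with observations $Y_x-(\tilde u_i-\bar u_i)^\top\bar v_j$ and features $\bar u_i$.

4. **Eliminate.** Let $\mathcal A_{k+1}(x)$ consist of the arms in $\mathcal A_k(x)$ whose score $\hat M_a(x)-s_a^{(k+1)}$ is within $5\Delta_{k+1}$ of the largest score in $\mathcal A_k(x)$. Singletons stay unchanged.

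**Output** a policy that chooses an arm in $\mathcal A_H(x)$.

---

The probes in Step 3(d) are feasible because $C/\epsilon\le CG\sqrt n\le n$.

The **full policy** first initializes each arm by Lemma 1. It then runs epochs with $n=G^3,2G^3,4G^3,\dots$ as long as $n\le T/(dG)$. Each epoch uses the previous output as its default policy, and the first default is arbitrary. The last output is $\hat a$, which is played until time $T$. If $T<dG^4$, any policy may be used.

### 3.3 Regret performance

**Theorem 1.** *Suppose that Assumption 1 holds and $d\le T\le d^2$. The full policy runs in polynomial time. For every axis-parallel cube $\mathcal Q\subset[0,1)^K$ of side $\tau\in(0,1]$,*
$$
\mathbb E_{s\sim\mathrm{Unif}(\mathcal Q)}\big[R_T(s)+T\cdot\mathrm{Err}_T(s)\big]\le e^{C\sqrt{\log d\,\log\log d}}\,\min\Big\{\frac d\tau,\sqrt{dT}\Big\}.
$$
*The bound with $\sqrt{dT}$ also holds for each fixed $s$.*

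The first term has the form one expects when every entry has a gap of at least $\tau$. Here most entries may have smaller gaps, and only $K$ numbers are random.

**Corollary 1.** *Under the conditions of Theorem 1, $R_T(s)\le d^{1+o(1)}$ for all $s$ outside a set of Lebesgue measure at most $1/G$. On average over $s\in[0,1)^K$, the policy $\hat a$ chooses a suboptimal arm for at most a fraction $d^{o(1)}\sqrt{d/T}$ of the requests.*

The rate has a simple explanation when $\tau=1$. At scale $\Delta$, only about $d\Delta$ lines are live. Each takes about $\Delta^{-2}$ observations of regret $\Delta$, and about $\Delta^{-1}$ observations of constant regret. Every scale thus costs about $d$. The main work in the proof is to control the errors of frozen lines, which serve as features at later levels.

## 4 Optimality

In this section $K=2$ and the noise is standard Gaussian. The instances are exactly low-rank and satisfy Assumption 1 with an absolute constant $c_0$.

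**Theorem 2.** *Let $T\ge d$, $\tau\in(0,1]$, and let $s$ be uniform on $[0,\tau)^2$. For every policy, each of $\mathbb E_sR_T(s)$ and $T\,\mathbb E_s\mathrm{Err}_T(s)$ is at least $c\min\{d/\tau,\sqrt{dT}\}$ on some instance of rank one.*

Theorems 1 and 2 determine both smoothed minimax rates up to $d^{o(1)}$ for all $d\le T\le d^2$. At much longer horizons, a change of second order in the factors can hide at a single entry.

**Theorem 3.** *Let $d_1=d_2=d$ be even, $d^3\le T\le d^6$, and let $s$ be uniform on $[0,1)^2$. For every policy, $\mathbb E_sR_T(s)\ge cT^{1/3}$ on some instance with ranks at most three.*

---

# Appendix

## A Extensions and Discussions

### A.1 Unknown mean levels

The perturbation need not be known. The next result concerns the original model, without costs.

**Corollary 2.** *Suppose that arm $a$ has mean reward $\mu_a+M_a(x)$, with $\mu_a$ unknown. Suppose that $M_a=M_a^\circ$ satisfies Assumption 1, that its entries sum to zero, and that $\|M_a\|_{\max}\le1/2$. Then a polynomial-time policy satisfies the bound of Theorem 1 on average over $\mu$ in any cube of side $\tau$ in $[1/4,3/4]^K$.*

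*Proof.* We may assume $T\ge dG^4$. Play each arm $CdL$ times, and let $\hat\mu_a=\mu_a+\eta_a$ be its average reward. The law of $\eta$ does not depend on $\mu$, and $\max_a|\eta_a|\le d^{-1/2}$ with probability at least $1-d^{-10}$.

Run the full policy with $\hat\mu_a$ subtracted from the rewards of arm $a$, and with costs $s_a=1-\hat\mu_a$. The gaps are unchanged. Conditionally on such an $\eta$, the matrices $M_a-\eta_a\mathbf 1\mathbf 1^\top$ satisfy Assumption 1, and $s$ is uniform on a cube of side $\tau$. Theorem 1 applies. ∎

### A.2 Limitations

The factor $d^{o(1)}$ is large, so the algorithm establishes a rate and is not proposed for practical use. We do not know whether this factor can be made polylogarithmic. The rank and noise level are fixed here, whereas Duan, Li and Xia let them grow. We prove no central limit theorem for individual entries. The optimal rate for $T>d^2$ remains open.

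## B Proofs of Main Results

### B.1 Proof of Theorem 1

All gaps are at most $3$, so the claim is trivial when $T<dG^4$. Assume $T\ge dG^4$. Since $H\le1+\sqrt{L/\log L}$, every factor $L^{CH}$ is at most $G^{C'}$.

*Step 1: reductions.* Let $k_0\ge0$ be the least integer with $\Delta_{k_0}\le\tau$. The cube $\mathcal Q$ is covered by grid cubes of side $\Delta_{k_0}$ with total volume at most $(3\tau)^K$. It therefore suffices to take $s$ uniform on one grid cube. Its first $k_0$ digits are then fixed, and the later digits are independent and uniform. A fixed $s$ corresponds to $k_0=\infty$.

Fix an epoch. Put $\rho_k=1$ for $k\le k_0$ and $\rho_k=11/G$ for $k>k_0$. Put $\theta_k=\rho_1\cdots\rho_k$, with $\theta_0=1$, and $B=\min\{d/\tau,\sqrt{dT}\}$. For $k\le H$,
$$
d\,\theta_k/\Delta_k\le11^kd\min\{G^{k_0},G^H\}\le G^CB.\tag{3}
$$

The epochs and the initialization use $\lesssim1$ passes in total. Their length is dominated by a Poisson variable of mean $\lesssim T/G$. So, with probability at least $1-d^{-10}$, they finish by time $T$ and all routines succeed. The bound (1) is always $O(d^2)$, and $T\le d^2$, so the complementary event contributes $O(1)$.

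We analyze all epochs as if they ran to completion, which can only increase the regret. We condition on a successful initialization. All error quantities and live-line counts below are set to zero after the first failure.

*Step 2: revealing one digit.* Consider everything computed in the epoch before $\mathcal A_k$ is formed. It is a function of $s^{(k-1)}$ and of the requests, noise and coins of the passes. The default policy may depend on later digits, but it acts only in unrecorded rounds. Hence the $k$-th digits are independent of this history.

Fix an arm $a$. Let $\mathbb E_k$ denote expectation given this history and the $k$-th digits of the other costs. The sets $E_k$ and $F_k$ are then functions $E(\nu)$ and $F(\nu)$ of the $k$-th digit $\nu$ of $s_a$.

**Lemma 5.** *The sets $E(\nu)$ decrease in $\nu$. For every increasing set function $\Psi$,*
$$
\mathbb E_k[\Psi(E_k)-\Psi(F_k)]\le\rho_k[\Psi(E_{k-1})-\Psi(F_{k-1})].
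$$
*Moreover, the numbers*
$$
h(\ell,x)=\max_\nu\ \mathbf 1\{x\in E(\nu)\}\,\pi f_{\ell'}^\top\Lambda_\ell(E(\nu))^{-1}f_{\ell'}
$$
*satisfy $\sum_{x\in\ell}h(\ell,x)\le CL$ for every line.*

Define
$$
\psi_k(\ell)=\log\det\Lambda_\ell(E_k)-\log\det\Lambda_\ell(F_k)\in[0,CL].
$$
Let $\mathcal V_k$ be the set of lines that are live at the start of level $k$. By Lemma 2, the freezing test passes whenever $\Lambda_\ell(E_k)\preceq2\Lambda_\ell(F_k)$. Therefore
$$
\ell\in\mathcal V_{k+1}\ \Rightarrow\ \psi_k(\ell)\ge\log2,\qquad
\ell\in\mathcal V_k\setminus\mathcal V_{k+1}\ \Rightarrow\ \Lambda_\ell(E_k)\preceq2\gamma^2\Lambda_\ell(F_k).\tag{4}
$$
Apply Lemma 5 repeatedly with $\Psi(S)=\log\det\Lambda_\ell(S)$, and with $\Psi(S)=\mathbf 1\{x\in S\}$. Since $\theta_{k-1}\le G\theta_k$, we obtain
$$
\mathbb E|\mathcal V_k|\lesssim Gd\,\theta_k,\qquad \mathbb E|W_k|\le d^2\theta_k.\tag{5}
$$

*Step 3: errors of frozen lines.* For a frozen line $\ell$ and $x\in\ell$, put $e_\ell(x)=(\hat f_\ell-f_\ell)^\top f_{\ell'}$. This error matters directly if $x$ is undecided. It also matters if $\ell'$ is still live, because $\hat f_\ell$ is then used to estimate $f_{\ell'}$. We account for both effects by defining
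$$
\chi_k(\ell,x)=\mathbf 1\{x\in W_k\}+\psi_k(\ell')\mathbf 1\{x\in E_k\},\qquad
\Phi_k=\pi\sum_{\ell\notin\mathcal V_{k+1}}\sum_{x\in\ell}e_\ell(x)^2\chi_k(\ell,x).
$$
By Lemma 5,
$$
\chi_k\le CL,\qquad \mathbb E_k\chi_k\le\rho_k\chi_{k-1}\le CL\rho_k.\tag{6}
$$

Consider the estimation step at level $k$. If $\ell\in\mathcal V_k$ and $\ell'\notin\mathcal V_k$, then (2) gives
$$
M(x)=f_\ell^\top\hat f_{\ell'}-e_{\ell'}(x)+O(d^{-1/2}).\tag{7}
$$
The squares of the last term sum to $O(1)$ along a line. Lemmas 2, 3 and 4 thus give, for $\ell\in\mathcal V_k$,
$$
\|\hat f_\ell-f_\ell\|^2_{\Lambda_\ell(F_k)}\lesssim\alpha_\ell+\beta_\ell,\qquad
\sum_{\ell\in\mathcal V_k}\alpha_\ell\le C|\mathcal V_k|,\qquad
\beta_\ell=\pi\sum_{x\in E_{k-1}\cap\ell:\ \ell'\notin\mathcal V_k}e_{\ell'}(x)^2 .
$$
Here $\alpha_\ell$ is one plus the part of the error in Lemma 4 that lies on $\ell$. In $\beta_\ell$ we enlarged $F_k$ to $E_{k-1}$, so that $\beta_\ell$ is determined before the $k$-th digits are revealed. By (4),
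$$
\sum_{\ell\in\mathcal V_k}\beta_\ell\le\Phi_{k-1}/\log2.\tag{8}
$$

Suppose that $\ell$ is frozen at level $k$ and that $x\in E_k\cap\ell$. Cauchy–Schwarz in the norm of $\Lambda_\ell(E_k)$, together with (4), gives $\pi e_\ell(x)^2\lesssim(\alpha_\ell+\beta_\ell)h(\ell,x)$. Since $\chi_k$ vanishes outside $E_k$,
$$
\Phi_k\le\pi\sum_{\ell\notin\mathcal V_k}\sum_{x\in\ell}e_\ell(x)^2\chi_k(\ell,x)+L^C|\mathcal V_k|+L^C\sum_{\ell\in\mathcal V_k}\beta_\ell\sum_{x\in\ell}h(\ell,x)\chi_k(\ell,x).
$$
Under $\mathbb E_k$, only $\chi_k$ is random on the right side. By (6), (8) and Lemma 5,
$$
\mathbb E_k\Phi_k\le L^C\big(\rho_k\Phi_{k-1}+|\mathcal V_k|\big).
$$
Also $\Phi_0\lesssim d$, by the same argument with $\beta_\ell=0$ and the single set $E_0$ in the definition of $h$. Induction and (5) yield
$$
\mathbb E\Phi_k\le L^{C(k+1)}Gd\,\theta_k\le G^Cd\,\theta_k.\tag{9}
$$

*Step 4: prediction errors.* Let $U_k$ be $\pi\sum(\hat M(x)-M(x))^2$, summed over entries of $W_k$ whose two lines are frozen by the end of level $k$. Let
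$$
X_k=\pi\sum_{x\in W_k}\big(|\hat M(x)-M(x)|-\Delta_{k+1}\big)_+^2 .
$$
Every regression at level $k$ runs along a line of $\mathcal V_k$, and each line has $O(1)$ regressions. We apply Lemma 3 to cases (b)–(d).

In case (b), the target is
$$
\hat f_\ell^\top f_{\ell'}=f_\ell^\top\hat f_{\ell'}+e_\ell(x)-e_{\ell'}(x).
$$
It differs from $M(x)$ by $e_\ell(x)+O(d^{-1/2})$. These entries contribute $\lesssim|\mathcal V_k|+\Phi_k$ to $U_k$.

In case (c), the decomposition (7) shows that the contribution to $X_k$ is $\lesssim|\mathcal V_k|+\Phi_k$.

In case (d), put $\delta_x=(u_i-\bar u_i)^\top(v_j-\bar v_j)$, so that $|\delta_x|\le\epsilon$. Up to $O(d^{-1/2})$, the two targets are
$$
(u_i-\bar u_i)^\top\bar v_j+\delta_x\qquad\text{and}\qquad v_j^\top\bar u_i+\delta_x,
$$
and their sum is $M(x)+\delta_x$. Apply Lemma 3 to each with $e_x'=\delta_x$. Since $(2C_1+1)\epsilon=\Delta_{k+1}$, the contribution to $X_k$ is $\lesssim|\mathcal V_k|$.

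Entries in case (a) were counted in $U_{k-1}$. By Lemma 5, each entry counted there remains in $W_k$ with conditional probability at most $\rho_k$. Hence
$$
\mathbb EU_k\le\rho_k\mathbb EU_{k-1}+L^C\mathbb E(|\mathcal V_k|+\Phi_k),\qquad X_k\le U_k+L^C(|\mathcal V_k|+\Phi_k),
$$
where the term in $U_{k-1}$ is absent for $k=0$. By (5) and (9),
$$
\mathbb EX_k\le G^Cd\,\theta_k.\tag{10}
$$

*Step 5: from predictions to gaps.* If $|\mathcal A_k(x)|\ge2$, define
$$
\zeta_k(x)=\max_{a\in\mathcal A_k(x)}\big(|\hat M_a(x)-M_a(x)|-\Delta_{k+1}\big)_+
$$
using the predictions of level $k$. Otherwise put $\zeta_k(x)=0$.

A difference of two scores has error at most $3\Delta_{k+1}+2\zeta_k$. So every surviving arm is within $8\Delta_{k+1}+2\zeta_k$ of the best arm in $\mathcal A_k(x)$. If $\zeta_k\le\Delta_{k+1}$, that best arm survives and this distance is at most $10\Delta_{k+1}$. Otherwise the distance is at most $10\zeta_k^2/\Delta_{k+1}$. Summing over levels, for all $k\le H$ and all $a\in\mathcal A_k(x)$,
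$$
g_a(x)\le10\Delta_k\mathbf 1\{|\mathcal A_k(x)|\ge2\}+J(x),\qquad J(x)=10\sum_{l<H}\frac{\zeta_l(x)^2}{\Delta_{l+1}}.\tag{11}
$$
Summing (10) over arms and using (3) gives $\pi\,\mathbb E\sum_xJ(x)\le G^CB$.

Let $\hat a_n$ be the output of the epoch. We have $\pi d^2\Delta_H^2\le d$, so (3), (5) and (11) give
$$
\pi\,\mathbb E\sum_xg_{\hat a_n(x)}(x)\le10K\,d\,\theta_H/\Delta_H+G^CB\le G^{C}B.\tag{12}
$$

*Step 6: summing the regret.* We bound the two terms of (1), starting with the recorded rounds at level $k$.

- Probes record $\lesssim d+|\mathcal V_k|/\Delta_{k+1}$ rewards in expectation, each with regret at most $3$.
- All other recorded rewards come from an arm in $\mathcal A_k(x)$, so (11) applies. Since $p_x\le\pi$ in each of $\lesssim1$ passes, the term $J$ contributes $\lesssim\pi\sum_xJ(x)$.
- The term $10\Delta_k$ arises only in cases (c) and (d). By Lemma 3, it contributes $\lesssim\Delta_k|\mathcal V_k|/\Delta_{k+1}^2=G^2|\mathcal V_k|/\Delta_k$.

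By (3) and (5), each contribution has expectation at most $G^CB$.

The default policy of an epoch was produced at half the current intensity. By (12), it costs at most $G^CB$ per pass. The initialization and the first epoch have expected length $\lesssim G^3d$.

Finally, the last epoch has $T/(\pi d_1d_2)\le8G$. Hence (12) gives $T\,\mathbb E_s\mathrm{Err}_T(s)\le G^CB$, which also bounds the regret after that epoch. Summing over the $\lesssim1$ passes, levels and epochs completes the proof. ∎

### B.2 Proof of Corollary 1

Take $\tau=1$. The first claim follows from Markov's inequality.

For a fixed $x$, the probability over $s$ that two arms have net means within $t$ of each other is at most $K^2t$. The expected fraction of wrong choices is therefore at most $K^2t+\mathbb E_s\mathrm{Err}_T(s)/t$. Take $t=\sqrt{d/T}$. ∎

### B.3 Proof of Theorem 2

Let $\delta=\frac14\sqrt{d/T}$, $M_1(i,j)=\frac12+\delta\varepsilon_i$ and $M_2\equiv\frac12$, where the $\varepsilon_i$ are independent uniform signs. The event $|s_1-s_2|\le\delta/2$ has probability at least $\min\{1,\delta/(2\tau)\}$. On this event, $\varepsilon_i$ determines the optimal arm in row $i$, with gap at least $\delta/2$.

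Flipping $\varepsilon_i$ changes the law of the history by Kullback–Leibler divergence at most $(T/d)\cdot2\delta^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. So each decision, including that of $\hat a$, is wrong with probability at least $3/8$. Its expected gap is at least $\frac{3\delta}{16}\min\{1,\delta/(2\tau)\}$. Multiplying by $T$ proves both claims on average over the signs, and hence for some choice of signs. ∎

### B.4 Proof of Theorem 3

Let $w_i=\mathbf 1\{i>d/2\}$ and $D=[d/2]^2$. Define the null instance by
$$
M_1=\tfrac18(\mathbf 1\mathbf 1^\top+ww^\top),\qquad
M_2(i,j)=\begin{cases}\frac18+\frac{i+j}{8d},&(i,j)\in D,\\[2pt] \frac34,&\text{otherwise.}\end{cases}
$$
Put $\delta=dT^{-1/3}\in[1/d,1]$. For $x=(i,j)\in D$, the alternative $x$ replaces $ww^\top$ by $(w+\sqrt\delta\,\mathbf e_i)(w+\sqrt\delta\,\mathbf e_j)^\top$. This raises $M_1(x)$ by $\delta/8$. The only other changes have size $\sqrt\delta/8$ and lie outside $D$, on the two lines through $x$.

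The null matrices discretize fixed kernels of ranks two and three, and the changes have spectral norm $O(\sqrt d)$. So Assumption 1 holds for all these instances.

Let $\mathcal B_x$ be the event that $\frac{i+j}{8d}-(s_2-s_1)\in[\delta/24,\delta/12]$. It has probability at least $\delta/30$. On $\mathcal B_x$, the optimal arm at $x$ is arm 2 under the null and arm 1 under the alternative, with gaps at least $\delta/24$. Also, under the null, arm 1 has gap at least $3/8$ outside $D$.

Write $R^0(s)$ and $R^x(s)$ for the two regrets, and $\mathrm{KL}_x(s)$ for the divergence of the null history from the alternative one. For a given $s$, each line contains at most $2d\delta$ entries for which $\mathcal B_x$ holds. Under the null, the expected number of plays of arm 1 is at most $24R^0(s)/\delta$ on these entries. If there is at least one such entry, it is at most $3R^0(s)$ outside $D$. The chain rule gives
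$$
\sum_{x\in D}\mathbf 1_{\mathcal B_x}\mathrm{KL}_x(s)\le C(\delta+d\delta^2)R^0(s)\le Cd\delta^2R^0(s).
$$
Draw $x$ uniformly from $D$, and put $\bar R=\mathbb E_sR^0(s)$. Then
$$
\mathbb E[\mathrm{KL}_x(s)\mid\mathcal B_x]\le C\delta\bar R/d=C\bar RT^{-1/3}.
$$

The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020). Apply it in each round to the arm that would be chosen at $x$. On $\mathcal B_x$ we obtain
$$
R^0(s)+R^x(s)\ge\frac{T\delta}{48d^2}e^{-\mathrm{KL}_x(s)}.
$$
Since $T\delta^2/d^2=T^{1/3}$, Jensen's inequality gives
$$
\bar R+\mathbb E_{x,s}R^x(s)\ge cT^{1/3}\exp(-C\bar RT^{-1/3}).
$$
One of the two terms on the left is therefore at least $c'T^{1/3}$. ∎

## C Proofs of Technical Lemmas

We write $r$ for the rank of the arm under consideration. We use the following inequality of Tropp (2016). For independent centered random matrices $S_t$ whose dimensions are at most $Cd$,
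$$
\mathbb E\Big\|\sum_tS_t\Big\|\le C\sqrt{vL}+CL\big(\mathbb E\max_t\|S_t\|^2\big)^{1/2},\tag{13}
$$
where $v=\max\{\|\sum_t\mathbb ES_tS_t^\top\|,\|\sum_t\mathbb ES_t^\top S_t\|\}$.

### C.1 Proof of Lemma 1

Use passes with $p_x=\pi=L^4/d$ for all $x$. By (13), $\mathbb E\|Y-M\|\le CdL^{-3/2}$. Boosting gives a matrix $Y$ with $\|Y-M^\circ\|=o(d)$. Let $P$ and $Q$ contain its top $r$ left and right singular vectors. Define
$$
A^\circ=\frac{P^\top M^\circ Q}{\sqrt{d_1d_2}},\qquad u_i^0=\frac{Q^\top M^\top\mathbf e_i}{\sqrt{d_2}},\qquad v_j=\frac{P^\top M\mathbf e_j}{\sqrt{d_1}}.
$$
Both vectors have norm at most one. By Weyl's inequality, the smallest singular value of $A^\circ$ is at least $c_0-2\|Y-M^\circ\|/\sqrt{d_1d_2}\ge c_0/2$.

Since $M^\circ$ has rank $r$, we have $M^\circ=M^\circ Q(P^\top M^\circ Q)^{-1}P^\top M^\circ$. Consequently,
$$
M(i,j)=(u_i^0)^\top(A^\circ)^{-1}v_j+O(d^{-1/2}).
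$$
For a fresh pass $Y'$, each entry of $P^\top Y'Q/\sqrt{d_1d_2}$ has variance at most $C/d$, and its mean is within $d^{-1/2}$ of the corresponding entry of $A^\circ$. Boosting gives $\hat A$ with $\|\hat A-A^\circ\|\le Cd^{-1/2}$. Then (2) holds with $u_i=\hat A^{-\top}u_i^0$.

Each $f_\ell$ is a known linear function of the entries of $M$ on $\ell$, and its coefficient matrix has squared Frobenius norm at most $C/d$. To probe $\ell$, set $p_x=b_\ell/d$ on $\ell$ and apply this function to $Y$. The result is unbiased, with mean squared error at most $C/b_\ell$. Parallel lines are disjoint, so their probes are independent. ∎

### C.2 Proof of Lemma 2

We treat rows; columns are symmetric. For each column draw $\omega_j$ as the maximum of $1/n$ and an independent uniform variable on $[0,1]$. Boosted probes of size $1/\omega_j$ give $\check v_j$ with $\|\check v_j-v_j\|\le C_2\sqrt{\omega_j}$, where we take $C_2\ge C_0+1$. Since $\mathbb E\omega_j^{-1}\le1+L$, the expected total size is $\lesssim d$.

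Fix a row $i$. For $(i,j)\in S$ put $w_j=(v_j,z_{ij})$, and let $\Sigma=I+\pi\sum_jw_jw_j^\top$. For a unit vector $\theta\in\mathbb R^{r+1}$, let $N(\theta)$ count the $j$ with $(i,j)\in S$ and
$$
|\theta^\top(\check v_j,z_{ij})|\ge2C_2\sqrt{\omega_j}.
$$
With $t_j=(\theta^\top w_j)^2/C_2^2\le1$, we have
$$
\#\{j:\omega_j\le t_j/9\}\le N(\theta)\le\#\{j:\omega_j\le t_j\}.
$$
Both bounds are sums of independent indicators, and $t-1/n\le\mathbb P(\omega_j\le t)\le t$ for $t\in[0,1]$. Chernoff's bound gives
$$
\frac1{18}\sum_jt_j-\frac dn-CL\le N(\theta)\le2\sum_jt_j+CL,
$$
simultaneously for all rows and all $\theta$ in a $d^{-3}$-net of the sphere of size $d^{O(r)}$.

Since $\pi d/n=1$ and $\pi\le1$, the observable quantity $q(\theta)=C(\pi N(\theta)+L)$ satisfies
$$
\theta^\top\Sigma\theta\le q(\theta)\le C_3L\,\theta^\top\Sigma\theta
$$
on the net. By linear programming, find a symmetric $A$ with $q(\theta)\le\theta^\top A\theta\le C_3L\,q(\theta)$ on the net. The matrix $C_3L\Sigma$ is feasible.

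We have $I\preceq\Sigma\preceq CdI$, and the constraints force $\|A\|\le CL^2d$. Passing from the net to the sphere therefore changes both quadratic forms by $o(1)$. So $\hat\Sigma=2A$ satisfies $\Sigma\preceq\hat\Sigma\preceq\gamma\Sigma$ with $\gamma=4C_3^2L^2$.

Take $\hat\Lambda_i(S)$ to be the leading $r\times r$ block of $\hat\Sigma$. Let $\hat u_i$ minimize $\|(u,-1)\|_{\hat\Sigma}^2$ over $\|u\|\le C_0$. Comparison with $u=u_i$ gives
$$
\pi\sum_j(\hat u_i^\top v_j-z_{ij})^2\le\gamma\Big(1+C_0^2+\pi\sum_j(u_i^\top v_j-z_{ij})^2\Big).
$$
The triangle inequality, (2) and $\|\hat u_i-u_i\|\le2C_0$ give the second claim. ∎

### C.3 Proof of Lemma 3

Put $R_1=R$. Let $P_l$ be the orthogonal projection of $\mathbb R^{R_l}$ onto $\{(\theta^\top w_x)_{x\in R_l}:\theta\in\mathbb R^r\}$, and let
$$
R_{l+1}=\{x\in R_l:P_l(x,x)>2r/|R_l|\}.
$$
Since $\operatorname{tr}P_l\le r$, we have $|R_{l+1}|<|R_l|/2$. So there are $O(L)$ nonempty sets.

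Draw an observation vector $O$ on $R_l$ at rate $p_l=\min\{\pi,(\epsilon^2|R_l|)^{-1}\}$. For $x\in R_l\setminus R_{l+1}$, the variable $(P_lO)_x$ has mean $(P_lm)_x$ and variance at most $CP_l(x,x)/p_l$. Boosting gives $\hat m_x$ with
$$
|\hat m_x-(P_lm)_x|\le C\epsilon+C(\pi|R_l|)^{-1/2}.
$$
Next, $m-P_lm=(I-P_l)(e+e')$ on $R_l$, and
$$
|(P_le')_x|\le\sqrt{P_l(x,x)|R_l|}\,\epsilon\le\sqrt{2r}\,\epsilon.
$$
Hence, for a suitable $C_1$,
$$
\big(|\hat m_x-m_x|-C_1\epsilon\big)_+\le|((I-P_l)e)_x|+C(\pi|R_l|)^{-1/2}.
$$
Square this bound, multiply by $\pi$, and sum over $x$ and $l$. The claim on the number of observations follows from $p_l|R_l|\le\epsilon^{-2}$. ∎

### C.4 Proof of Lemma 4

Let $m=|\mathcal V|$. Suppose that we have $z$ and a known number $\mathcal E\ge m$ with $\pi\sum_S(z_x-M(x))^2\le\mathcal E$. We show how to replace $\mathcal E$ by $\mathcal E/2+Cm$. Starting from $z=0$ and $\mathcal E=md$, the lemma follows after $\lceil\log_2d\rceil$ iterations.

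*Step 1: shrinking the factors.* Apply Lemma 2, and write $\hat\Lambda_\ell=\hat\Lambda_\ell(S)$. Then $\sum_{\ell\in\mathcal V}\|\hat f_\ell-f_\ell\|_{\hat\Lambda_\ell}^2\le C\gamma^2\mathcal E$. Define
$$
\Gamma_\ell=\pi\sum_{x\in S\cap\ell}\hat\Lambda_{\ell'}^{-1},\qquad D_\ell=\hat\Lambda_\ell+\Gamma_\ell,\qquad \bar f_\ell=D_\ell^{-1}\hat\Lambda_\ell\hat f_\ell .
$$
Exchanging the order of summation gives
$$
\sum_{\ell\in\mathcal V}\|f_\ell\|^2_{\Gamma_\ell}=\sum_{\ell\in\mathcal V}\operatorname{tr}\big[\hat\Lambda_\ell^{-1}(\Lambda_\ell(S)-I)\big]\le rm .
$$
Also, $D_\ell(\bar f_\ell-f_\ell)=\hat\Lambda_\ell(\hat f_\ell-f_\ell)-\Gamma_\ell f_\ell$. Because $\hat\Lambda_\ell,\Gamma_\ell\preceq D_\ell$, this implies
$$
\|\bar f_\ell-f_\ell\|_{D_\ell}\le\|\hat f_\ell-f_\ell\|_{\hat\Lambda_\ell}+\|f_\ell\|_{\Gamma_\ell}.
$$
Therefore
$$
\sum_{\ell\in\mathcal V}\|\bar f_\ell-f_\ell\|_{D_\ell}^2\le\varrho:=C\gamma^2\mathcal E.\tag{14}
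$$

*Step 2: a convex program.* Below, $i$ indexes the rows in $\mathcal V$ and $j$ the columns in $\mathcal V$. Let $\mathcal T\subset\mathbb R^S$ be the space of arrays $\bar u_i^\top y_j+y_i^\top\bar v_j$, where each line has a free vector $y_\ell\in\mathbb R^r$. Its dimension is at most $rm$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and $\Pi^\perp=I-\Pi$.

For a matrix $Z$ made of $r\times r$ blocks $Z_{ij}$, define
$$
(\mathcal LZ)_{ij}=\langle Z_{ij},D_i^{-1/2}D_j^{-1/2}\rangle,\qquad(i,j)\in S.
$$
Let $Z^*$ be the matrix with blocks $D_i^{1/2}(u_i-\bar u_i)(v_j-\bar v_j)^\top D_j^{1/2}$. It has rank at most one, so (14) gives $\|Z^*\|_*\le\varrho$. Moreover,
$$
u_i^\top v_j-(\mathcal LZ^*)_{ij}=\bar u_i^\top v_j+(u_i-\bar u_i)^\top\bar v_j,
$$
which is an array in $\mathcal T$. By (2), $\|\Pi^\perp(\mathcal LZ^*-M)\|^2\le C|S|/d\le Cm$.

Let $\bar Y$ be the average of $q=\lceil L^{10}\rceil$ passes with $p_x=\pi$ on $S$, and put $N=\bar Y-M$. Let $\hat Z$ minimize $\|\Pi^\perp(\bar Y-\mathcal LZ)\|^2$ over $\|Z\|_*\le\varrho$, up to an additive error of one. Set $z'=\Pi\bar Y+\Pi^\perp\mathcal L\hat Z$. Comparing $\hat Z$ with $Z^*$ gives
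$$
\|z'-M\|^2\le\|\Pi N\|^2+Cm+4\varrho\,\|\mathcal L^*\Pi^\perp N\|.\tag{15}
$$

*Step 3: the noise.* The entries of $N$ are independent with variance at most $C/(\pi q)$. Thus $\pi\mathbb E\|\Pi N\|^2\le Cm$.

Put $B_x=\mathcal L^*\Pi^\perp\mathbf e_x$. Since $D_\ell\succeq I$, we have $\|B_x\|\le\sqrt r$. The sum $\sum_o(\mathcal L^*o)(\mathcal L^*o)^\top$ has the same value for every orthonormal basis $\{o\}$ of $\mathbb R^S$. The matrix $\sum_xB_xB_x^\top$ is the corresponding sum over a basis of $\mathcal T^\perp$. Therefore
$$
\sum_xB_xB_x^\top\preceq\operatorname{diag}_i\Big(D_i^{-1/2}\sum_{j:(i,j)\in S}D_j^{-1}\,D_i^{-1/2}\Big)\preceq\pi^{-1}I,
$$
where the last step uses $\pi\sum_jD_j^{-1}\preceq\Gamma_i\preceq D_i$. The same bound holds for $\sum_xB_x^\top B_x$.

Apply (13) to the independent summands $(\pi/q)(Y_x^{(t)}-M(x))B_x$, for $t\le q$ and $x\in S$. Their variance parameter is at most $C/q$. By sub-Gaussianity, their expected largest squared norm is at most $CL/q^2$. Hence
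$$
\pi\,\mathbb E\|\mathcal L^*\Pi^\perp N\|\le C\big(\sqrt{L/q}+L^{3/2}/q\big)\le CL^{-9/2}.
$$
Since $\varrho\le CL^4\mathcal E$, (15) gives $\pi\mathbb E\|z'-M\|^2\le Cm+CL^{-1/2}\mathcal E$. Markov's inequality, boosting and clipping to $[-1,1]$ give the bound $\mathcal E/2+Cm$ for large $d$. ∎

### C.5 Proof of Lemma 5

For every $\nu$ we have $F_{k-1}\subset F(\nu)\subset E(\nu)\subset E_{k-1}$. This proves the inequality when $k\le k_0$.

For $x\in W_{k-1}$, put
$$
t(x)=\hat M_a(x)-s_a^{(k-1)}-\max_{b\in\mathcal A_{k-1}(x)\setminus\{a\}}\big(\hat M_b(x)-s_b^{(k)}\big).
$$
This does not depend on $\nu$. By the elimination rule,
$$
x\in E(\nu)\iff t(x)\ge(\nu-5)\Delta_k,\qquad x\in F(\nu)\iff t(x)>(\nu+5)\Delta_k .
$$
So $E(\nu)$ decreases in $\nu$. Setting $E(\nu)=F_{k-1}$ for $\nu\ge G$, we also have $E(\nu+11)\subset F(\nu)$ for all $\nu<G$. Telescoping gives
$$
\sum_{\nu<G}\big[\Psi(E(\nu))-\Psi(F(\nu))\big]\le\sum_{\nu<G}\big[\Psi(E(\nu))-\Psi(E(\nu+11))\big]\le11\big[\Psi(E_{k-1})-\Psi(F_{k-1})\big].
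$$
Dividing by $G$ proves the inequality for $k>k_0$.

For the last claim, list the sets $E(\nu)$ in increasing order as $S_1\subset\dots\subset S_G$. Put $A_0=I$ and $A_l=\Lambda_\ell(S_l)$. The maximum defining $h(\ell,x)$ is attained at the smallest set containing $x$. Using $1-u\le-\log u$ for the eigenvalues of $A_l^{-1}A_{l-1}$,
$$
\sum_{x\in\ell}h(\ell,x)=\sum_l\operatorname{tr}\big[A_l^{-1}(A_l-A_{l-1})\big]\le\log\det A_G\le CL.\qquad∎
$$
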